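# Tight Generalization Bounds and Effective Sample Size of Gradient-Based Meta-Learning with Deep Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Sun and Li (2020) identified gradient-based meta-learning (GBML) on wide deep neural nets (DNNs) with regression under a Meta Neural Kernel. They also stated a generalization bound in which $N$ tasks with $n$ queries each count as $Nn$ samples. We first ask: *How many samples is one task worth to MAML?* We show that the stated bound is false. The worst-case answer is $\min\{n,m,\tau\}$ up to a logarithm, where $m$ is the number of support samples and $\tau$ is the number of constant-size inner steps. Our second question is: *How much can any GBML method get out of one task?* For $\tau\le m$ we determine the minimax excess loss up to constants. A task is then worth $\tau$ samples whatever $n$ is, and leave-one-out training attains this rate. If inner step sizes, momenta and preconditioners may be learned too, the answer in the realizable case is $\min\{m,\tau^2\}$, again up to constants.

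## 1 Introduction

Model-agnostic meta-learning (MAML; Finn et al., 2017) trains an initialization from which a few gradient steps solve a new task. Wang, Sun and Li (2020) showed that for wide DNNs this is kernel regression. The kernel matrix is their Meta Neural Kernel (MNK) $\Phi$, and the targets $\widetilde Y$ are the errors of the base learner on the training queries. For $N$ tasks with $n$ queries each and $L$ hidden layers, they state that with probability $1-\delta$ the test loss is at most

$$\widetilde O\Big((L+1)\sqrt{\frac{\widetilde Y^\top\Phi^{-1}\widetilde Y}{Nn}}\Big)+O\Big(\sqrt{\frac{\log(1/\delta)}{N}}\Big).\tag{1}$$

**<u>Motivations.</u>** The denominator $Nn$ is unusual. Queries from one task are dependent, so distribution-free bounds for meta-learning normally divide the complexity by $N$ alone. On the other hand, adaptation removes part of what the queries of a task have in common, which could make them behave more like independent samples. This leads to our first question: *How many samples is one task worth to MAML?*

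The answer might reflect MAML's fixed split into support and query samples, or its plain inner loop. Hence we also ask: *How much can any GBML method get out of one task?*

**<u>Technical Challenges.</u>** Adaptation need not shrink the trace of a task's feature covariance, so the gain must come from its operator norm. Bounding that norm by matrix concentration costs a logarithm, which is sometimes unavoidable for MAML. We remove it by a deterministic inequality for leave-one-out splits. The lower bounds must also defeat the inner loop, which sees labels of the test task.

**<u>Main Contributions.</u>** With $k$ independent samples, the minimax loss for a noiseless target of norm $R$ is of order $R^2/k$. We therefore say that a task is *worth $\nu$ samples* if the corresponding loss from $N$ tasks is of order $R^2/(N\nu)$.

- **Tight MNK Bound for MAML.** Bound (1) fails under its own assumptions (Proposition 1). The correct denominator is $N\min\{n,m,\tau\}$, and with it the square root can be removed (Theorems 1 and 2). This is optimal up to a logarithm, and up to constants in two regimes (Corollary 2).
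- **Minimax Rates for GBML.** For $\tau\le m$ we find the minimax excess loss at every level of noise and task heterogeneity (Corollary 1). It does not depend on $n$. A Chebyshev inner loop makes a task worth $\min\{m,\tau^2\}$ samples, and no learned linear inner loop does better (Theorem 5).

**<u>Related Works.</u>** To our knowledge, these are the first matching distribution-free bounds in which the number of inner steps multiplies the number of tasks. Appendix B compares earlier bounds and credits the tools we use.

## 2 Preliminaries

### 2.1 Few-Shot Learning

A task is generated by drawing a data distribution $\mathbb P_{\mathcal T}$ from a task distribution $\mathscr P$. Then $m$ support samples $(x'_a,y'_a)$ and $n$ query samples are drawn i.i.d. from $\mathbb P_{\mathcal T}$. Inputs are unit vectors of any dimension and labels are real. The meta-learner receives $N$ independent tasks. Different tasks may have different input distributions.

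### 2.2 Gradient-Based Meta-Learning

We work in the infinite-width model of Wang et al. (2020). Appendix A relates it to finite nets. After normalization, the neural tangent kernel (NTK) at any depth is

$$\Theta(x,x')=\sum_{j\ge0}a_j\langle x,x'\rangle^j,\qquad a_j\ge0,\qquad\sum_ja_j=1,\tag{2}$$

with infinitely many $a_j>0$. Put $\gamma=1-a_0>0$. The net is $f_\theta(x)=\langle\theta,\varphi(x)\rangle$, where $\varphi(x)=(\sqrt{a_j}\,x^{\otimes j})_{j\ge0}$ is a unit vector in a Hilbert space $\mathcal H$. Meta-training starts at $\theta=0$.

For a given task let

$$H=\frac1m\sum_a\varphi(x'_a)^{\otimes2},\qquad\zeta=\frac1m\sum_ay'_a\varphi(x'_a),\qquad\Sigma=\mathbb E_{\mathbb P_{\mathcal T}}\,\varphi(x)^{\otimes2}.$$

The averaged square loss on the support set has gradient $H\theta-\zeta$. Steps of sizes $\lambda_1,\dots,\lambda_\tau$ therefore lead to

$$\theta'=q(H)\theta+\psi(H)\zeta,\qquad q(s)=\prod_{j=1}^\tau(1-\lambda_js),\qquad\psi(s)=\frac{1-q(s)}s.$$

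We consider two inner loops and assign each an *adaptation time* $T$.

- **Gradient descent:** $\lambda_j=\lambda\le1/2$ and $T=\max\{1,\lambda\tau\}$. We include the gradient-flow limit used by Wang et al., and the fully converged case $T=\infty$.
- **Chebyshev steps:** $\lambda_j^{-1}=4\sin^2\frac{\pi j}{2\tau+1}$ and $T=\tau^2$.

Both satisfy (Appendix C.1)

$$|q(s)|\le1,\qquad s\,q(s)^2\le2/T,\qquad0\le\psi(s)\le T\qquad(0<s\le2).\tag{3}$$

The error of the adapted net on a query $(x,y)$ is

$$f_{\theta'}(x)-y=\langle\theta,z\rangle-\tilde y,\qquad z=q(H)\varphi(x),\qquad\tilde y=y-\langle\psi(H)\zeta,\varphi(x)\rangle.$$

The MNK $\Phi$ is the Gram matrix of the $Nn$ training vectors $z$, and $\widetilde Y$ lists the values $\tilde y$. Let $\ell_i(\theta)$ be the average of $\frac12(\langle\theta,z\rangle-\tilde y)^2$ over the queries of task $i$. The training and population losses are $\widehat{\mathcal L}=\frac1N\sum_i\ell_i$ and $\mathcal L=\mathbb E\,\ell_1$. Define

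$$\mathcal C_\mu=\widetilde Y^\top(\Phi+\mu I)^{-1}\widetilde Y=\min_\theta\Big\{\|\theta\|^2+\frac{2n}\mu\sum_i\ell_i(\theta)\Big\}.\tag{4}$$

The complexity in (1) is $\mathcal C_0=\sup_{\mu>0}\mathcal C_\mu$.

> **Algorithm 1: One-Pass SGD for GBML**
> 1. Set $\theta_0=0$.
> 2. For $i=1,\dots,N$, set $\theta_i=\theta_{i-1}-\eta\nabla\ell_i(\theta_{i-1})$.
> 3. Output $\hat\theta$ chosen uniformly from $\theta_0,\dots,\theta_{N-1}$.

**Remarks.** Bound (1) is stated for Algorithm 1. It concerns the loss summed over queries, which is $n\mathcal L$. We refute it even for the smaller quantity $\mathcal L$. For constant $\lambda$, the adaptation time $T$ is of order $\tau$.

## 3 Generalization Bounds of Gradient-Based Meta-Learning with Deep Neural Nets

**Notation and Setup.** The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ on operators is the operator norm. Let $\mathfrak P(R,\sigma)$ be the class of task distributions for which $\mathcal L$ has a minimizer $\theta^*$ with $\|\theta^*\|\le R$ and $\mathcal L(\theta^*)\le\sigma^2$. Thus $\sigma$ covers both label noise and differences between tasks.

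A task distribution is *$R$-realizable* if $y=f_{\theta^*}(x)$ in all tasks for one $\theta^*$ with $\|\theta^*\|\le R$. In that case $\tilde y=\langle\theta^*,z\rangle$, so $\mathcal C_0\le R^2$ and $|\tilde y|\le R$. Finally, write

$$\mathfrak r(\nu)=\min\Big\{\frac{R^2}{\nu},\ \frac{R^2}{N\nu}+\frac{\sigma R}{\sqrt{N\nu}}\Big\}.$$

Full proofs for this section are in Appendix C.

### 3.1 The Inner Loop Flattens the Meta-Loss

Before adaptation, all queries of a task can pull $\theta$ in the same direction. After adaptation, no direction carries much of their variance.

**Lemma 1 (Flatness after Adaptation).**

(a) *For every $\mathbb P_{\mathcal T}$, with probability at least $1-\delta$ over the support set,*
$$\|q(H)\Sigma q(H)\|\le\frac4T+\frac{C\log(2m/\delta)}m.$$

(b) *Let $T<\infty$ and take any inputs $x_0,\dots,x_m$. Let $z_a$ be the vector $z$ obtained when $x_a$ is the query and the other $m$ inputs are the support set. Then*
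$$\Big\|\frac1{m+1}\sum_{a=0}^mz_a^{\otimes2}\Big\|\le\Big(\sqrt{\frac2T}+\frac{2\sqrt T}m\Big)^2.$$
*The right side is at most $12/T$ when $T\le m$.*

*Proof sketch.* Part (a) compares $\Sigma$ with $H$ and applies (3). For (b), we expand each $z_a$ in polynomials of the covariance of all $m+1$ inputs. The removed point enters the expansion only through scalar coefficients of size at most one.

### 3.2 Generalization Bounds Based on the Meta Neural Kernel

The first bound holds for all initializations at once, so it covers full-batch MAML at every training time.

**Theorem 1 (Data-Dependent Bound).** *Suppose the average of $\tilde y^2$ over the queries of a task is at most $B^2$ almost surely. Let $\Lambda=\log(2Nnm/\delta)$. With probability at least $1-\delta$, every $\theta\in\mathcal H$ satisfies*
$$\mathcal L(\theta)\le2\widehat{\mathcal L}(\theta)+\frac{C\Lambda^2\|\theta\|^2}{N\min\{n,m,T\}}+\frac{C\Lambda B^2}N.$$
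*In particular, if $\Phi$ is invertible, the MNK interpolant has loss*
$$\widetilde O\Big(\frac{\widetilde Y^\top\Phi^{-1}\widetilde Y}{N\min\{n,m,T\}}+\frac{B^2}N\Big).$$

In expectation, Algorithm 1 avoids the term $B^2/N$ and all but one logarithm.

**Theorem 2 (Bound for SGD).** *Let $B^4=\mathbb E\tilde y^4<\infty$ and*
$$\nu=\max\Big\{1,\ \min\Big\{n,\ \frac m{\log(2Nm)},\ T\Big\}\Big\}.$$
*There is an absolute constant $c_0>0$ such that Algorithm 1 with $\eta\le c_0\nu$ satisfies*
$$\mathbb E\mathcal L(\hat\theta)\le\Big(1+\frac\eta{c_0\nu}\Big)\frac{\mathbb E\,\mathcal C_{n/\eta}}{2\eta N}+\frac{B^2}{(Nm)^5}.$$
*For $\eta=c_0\nu$, the first term is at most $\mathbb E\,\mathcal C_0/(c_0N\nu)$. On $\mathfrak P(R,\sigma)$, a suitable $\eta$ makes it at most*
$$\mathcal L(\theta^*)+C\Big(\frac{R^2}{N\nu}+\frac{\sigma R}{\sqrt{N\nu}}\Big).$$

**Remarks.** When $n\le\min\{m,T\}$, Theorem 1 recovers the denominator $Nn$, with the square of the rate in (1). Theorem 2 needs no rank assumption, and it stays informative when no initialization fits all tasks.

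### 3.3 Leave-One-Out Meta-Training

Pool the support set of task $i$ with one query. Let $\bar\ell_i$ be the average query loss over the $m+1$ ways of holding out one of these samples. *Leave-one-out SGD* is Algorithm 1 with $\bar\ell_i$ in place of $\ell_i$.

**Theorem 3 (Bound without Logarithms).** *Let $T\le m$. For every $n\ge1$ and every $\mathscr P\in\mathfrak P(R,\sigma)$, leave-one-out SGD with a step size depending only on $N,T,R,\sigma$ satisfies*
$$\mathbb E\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le\frac{24R^2}{NT}+\frac{10\,\sigma R}{\sqrt{NT}}.$$
*Moreover, $\mathcal L(0)-\mathcal L(\theta^*)\le6R^2/T$.*

## 4 Lower Bounds for Gradient-Based Meta-Learning with Neural Nets

All lower bounds hold for every kernel of the form (2), and hence at every depth. Full proofs are in Appendix D.

### 4.1 A Counterexample

**Proposition 1 (Failure of the $Nn$ Rate).** *There is a constant $C_\Theta$, depending only on the kernel, with the following property. For all $N,n,m$ and every few-shot learner, of any form, there is a task distribution with unit inputs and labels $\pm1$ such that:*

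- *almost surely, all inputs are distinct, $\Phi$ is invertible, and $\mathcal C_0\le C_\Theta Nm$;*
- *with probability at least $1/32$, the learner's population loss per query is at least $1/16$.*

**Remarks.** These tasks meet the assumptions of Wang et al., and the learner may be MAML on a net of any finite width. For $\delta=1/64$, expression (1) is $\widetilde O(\sqrt{m/n})+O(N^{-1/2})$, which tends to zero as $n,N\to\infty$. The gap in their argument is the use of a regret level of order $(Nn)^{-1/2}$ for an algorithm that makes $N$ updates. Their convergence and kernel theorems are unaffected.

### 4.2 Matching Lower Bounds

A *meta-learner* is any possibly randomized map from the training tasks to an initialization $\hat\theta$. It is a *kernel learner* if $\hat\theta$ lies in the span of the $Nn$ training vectors $z$. MAML is a kernel learner under full-batch or stochastic gradients, with any outer step sizes, momentum, weight decay or stopping rule.

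**Theorem 4 (Lower Bounds for a Fixed Inner Loop).** *Let $\nu_*=\min\{m,T\}$ and $R>0$.*

(a) *For every meta-learner and every $\sigma\ge0$, some $\mathscr P\in\mathfrak P(R,\sigma)$ gives*
$$\mathbb E\mathcal L(\hat\theta)-\mathcal L(\theta^*)\ge c\gamma\,\mathfrak r(\nu_*).$$
*For $\sigma=0$, this $\mathscr P$ is $R$-realizable.*

(b) *If $\nu_*\le Nn$, then for every kernel learner some $R$-realizable $\mathscr P$ gives $\mathbb E\mathcal L(\hat\theta)\ge c\gamma R^2/(Nn)$.*

(c) *If $T=\infty$ and $m\ge\log_2(4N)$, then for every kernel learner some $R$-realizable $\mathscr P$ gives $\mathbb E\mathcal L(\hat\theta)\ge c\gamma R^2\log(4N)/(Nm)$.*

*Proof sketch.* For (a) and (b), each task is uniform on about $4\nu_*$ orthogonal inputs. Since $\operatorname{tr}(I-q(H))\le2\nu_*$, adaptation corrects at most half of these directions. By symmetry, the meta-loss then dominates the centered squared error of the initialization itself. For (c), one input is frequent enough to occur in every training support set, so the meta-loss never reveals its label.

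**Corollary 1 (Minimax Rate of GBML).** *For $T\le m$ and all $N,n,R,\sigma$,*
$$c\gamma\,\mathfrak r(T)\le\inf_{\hat\theta}\ \sup_{\mathscr P\in\mathfrak P(R,\sigma)}\big[\mathbb E\mathcal L(\hat\theta)-\mathcal L(\theta^*)\big]\le24\,\mathfrak r(T).$$

**Corollary 2 (Tight Rate of MAML).** *Let $m\le Nn$. Consider the worst-case loss over $R$-realizable distributions, either of the best kernel learner or of Algorithm 1 with $\eta=c_0\nu$. It equals $R^2/(N\min\{n,m,T\})$ up to constants depending on $\gamma$ and a factor $\log(2Nm)$. Up to such constants alone, it equals*
$$\frac{R^2}{N\min\{n,T\}}\qquad\text{if }\min\{n,T\}\le\frac m{\log(2Nm)},$$
$$\frac{R^2}{N\min\{n,\ m/\log(4N)\}}\qquad\text{if }T=\infty\text{ and }\log_2(4N)\le m\le N.$$

Corollary 1 combines Theorems 3 and 4(a). Corollary 2 combines Theorem 2, where $B\le R$ and $\mathcal C_0\le R^2$, with Theorem 4.

**Remarks.** With one inner step, a task is worth $O(1)$ samples in the worst case, however many queries it has. For $n<T\le m$, the fixed split of MAML loses a factor of order $T/n$ or more against leave-one-out training.

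Keeping the square root in (1) does not allow a larger denominator. With labels $\pm1$, the realizable instances in (a) and (b) give expected loss at least $1/160$ while $\mathcal C_0\le16N\min\{n,m,T\}/\gamma$.

### 4.3 Learned Inner Loops

A *linear $\tau$-step inner loop* forms each of its $\tau$ iterates as an affine function of the earlier iterates and the support gradients at those iterates. The starting point and the operator coefficients may depend arbitrarily on the training tasks, but not on the test task. This covers learned step sizes, momentum, Meta-SGD (Li et al., 2017) and Meta-Curvature (Park and Oliva, 2019).

**Theorem 5 (Optimal Inner Loop).** *Minimize, over all methods that output a linear $\tau$-step inner loop, the worst-case expected loss over $R$-realizable distributions. For all $N,n,m,\tau$, the result lies between*
$$\frac{\gamma R^2}{72\,N\min\{m,\tau^2\}}\qquad\text{and}\qquad\frac{96\,R^2}{N\min\{m,\tau^2\}}.$$
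*The upper bound is attained by fixed Chebyshev steps and leave-one-out SGD.*

*Proof sketch.* Let an input unseen in training have probability $p$ in the test task. The expected weight that the prediction gives its label is a polynomial in $p$ of degree at most $\tau$ that vanishes at zero. Such a polynomial cannot be close to one at every scale of $p$.

## 5 Conclusion

For wide DNNs, the inner loop determines how much a training task is worth in the worst case. The value is $\min\{n,m,\tau\}$ for MAML up to a logarithm, $\tau$ for the best meta-learner when $\tau\le m$, and $\min\{m,\tau^2\}$ for the best linear inner loop.

Two gaps remain: the logarithm for MAML outside the two regimes of Corollary 2, and the minimax rate when $n<m<T$. Our results concern the square loss and dimension-free bounds, and the hard instances for Theorems 4(a), 4(b) and 5 have dimension growing with $N$.

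## A Neural Network Setup

Consider a fully connected net with $L\ge1$ hidden layers of width $l$ and a scalar output. The activation is non-affine and $C^2$, with bounded first and second derivatives. Parameters are independent centered Gaussians. Biases and first-layer weights have fixed variances, and the other weights have variance $\sigma_w^2/l$. We subtract the initial output from the net, in place of the small-initialization assumption of Wang et al.

The Gram matrix of parameter gradients, divided by $l$, converges in probability to the NTK (Jacot et al., 2018; Lee et al., 2019). On the sphere, each layer's covariance is a power series in $\langle x,x'\rangle$ with nonnegative coefficients, obtained from the Hermite expansion of the activation (Daniely et al., 2016). The NTK is a sum of products of such series. A non-affine Lipschitz activation is not a polynomial, so infinitely many coefficients are positive.

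Dividing by the diagonal value $\kappa^2$ gives (2). To undo this normalization, divide all step sizes by $\kappa^2l$ and read $\mathcal C_0$ as $\kappa^2\widetilde Y^\top\Phi^{-1}\widetilde Y$.

**Proposition 2 (Finite Width).** *Fix finite $N,n,m,\tau$. Run Algorithm 1 or leave-one-out SGD on the net of width $l$, and truncate the test loss of each query at any fixed level. As $l\to\infty$, the upper limit of the expected truncated loss is at most $\mathbb E\mathcal L(\hat\theta)$.*

*Proof.* Fix the training data and a test task, and rescale the parameter displacement by $\kappa\sqrt l$. In these coordinates the gradient Gram matrix tends to $\Theta$. By Lemma 1 of Lee et al. (2019), the Lipschitz constant of $\nabla f(x)$ on any fixed ball tends to zero in probability, for each fixed $x$.

Each inner or outer update is a fixed polynomial expression in values, gradients and Hessians of $f$. By induction over the finitely many updates, the iterates stay in a fixed ball and differ by $o(1)$ from those of the linearized net. Its predictions are polynomials in the Gram matrix, so they converge to those of Section 2.2. Bounded convergence finishes the proof. ∎

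## B Related Works

### B.1 Related Works on Supervised Learning

The complexity $y^\top K^{-1}y$ for wide nets comes from Arora et al. (2019) and Cao and Gu (2019). Our arguments use the following known ideas.

- Regret bounds for smooth nonnegative losses (Cesa-Bianchi et al., 1996; Srebro et al., 2010).
- The comparison of empirical and population covariances used for Nyström methods (Rudi et al., 2015).
- Dimension counting against learners confined to a span (Warmuth and Vishwanathan, 2005).
- The Chebyshev polynomial minimizing $\sup_s s\,q(s)^2$, and the resulting $\tau^{-2}$ barrier for linear equations (see Nemirovsky, 1992).

### B.2 Related Works on Meta-Learning Theory

The MNK and the formula $z=q(H)\varphi(x)$ are due to Wang et al. (2020); see also Wang et al. (2022). Denevi et al. (2018) earlier reduced meta-learning with a ridge inner loop to least squares and analyzed SGD on it. Proximal inner loops give smooth surrogate objectives (Denevi et al., 2019), and inner steps reshape the curvature of quadratic tasks (Charles and Konečný, 2021). Lemma 1 is a version of this effect for the held-out loss with finite support sets.

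The distribution-free bounds of Baxter (2000), Maurer (2005), Maurer et al. (2016) and Chen et al. (2020) have a task-level term governed by $N$. Guan et al. (2022) improve its order to $\log N/N$ under a Polyak–Łojasiewicz condition. Leave-one-out meta-training appears in Maurer (2005) and Chen et al. (2020). Our contribution to it is Lemma 1(b) and the minimax optimality that follows.

Fallah et al. (2021) obtain a product of tasks and samples for strongly convex losses when the test task is one of the training tasks. Konobeev et al. (2021), Bai et al. (2021) and Huang et al. (2022) give sharp results for linear tasks under distributional assumptions. El Khoury et al. (2026) study bilevel least squares in the NTK regime in terms of inner and outer sample sizes. Our bounds concern unseen tasks with arbitrary input distributions.

## C Proofs of the Generalization Bounds

### C.1 Helper Lemmas

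**Verification of (3).** For gradient descent, $0\le1-\lambda s\le1$ on $[0,2]$. Hence $s\,q(s)^2\le\min\{2,\,se^{-2\lambda\tau s}\}\le2/T$ and $0\le1-q(s)\le\lambda\tau s$. These bounds pass to the limiting cases.

For Chebyshev steps write $s=4\sin^2t$ with $0<t\le\pi/4$. Comparing roots and the value at $s=0$ gives

$$q(s)=\frac{\sin((2\tau+1)t)}{(2\tau+1)\sin t}=\frac{1+2\sum_{k=1}^\tau\cos2kt}{2\tau+1}.\tag{5}$$

So $|q|\le1$ and $sq^2\le4/(2\tau+1)^2$. Also
$$1-q=\frac4{2\tau+1}\sum_{k=1}^\tau\sin^2kt\le\frac s{2\tau+1}\sum_{k=1}^\tau k^2\le\tau^2s.$$

**Lemma 2 (Covariance Comparison).** *Let $A_1,\dots,A_k$ be i.i.d. positive semidefinite operators with $\|A_i\|\le1$. Let $A$ be their expectation and $\hat A$ their average, and suppose $\operatorname{tr}A\le D$ with $D\ge1$. Put $\rho=C\log(2kD/\delta)/k$. With probability at least $1-\delta$,*
$$A\preceq2\hat A+\rho I\qquad\text{and}\qquad\hat A\preceq2A+\rho I.$$

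*Proof.* We may assume finite dimension, by compressing to an increasing sequence of subspaces with dense union.

We use Theorem 7.7.1 of Tropp (2015). Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le K$ and $\sum\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+K/3$, the theorem gives
$$\Pr\Big[\lambda_{\max}\Big(\sum X_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Kt/3}\Big).$$

Let $S=A+\rho I$ and $X_i=\pm\frac1kS^{-1/2}(A_i-A)S^{-1/2}$. We may take $K=1/(k\rho)$ and $V=K(AS^{-1}+P)$, where $P$ is any rank-one projection. Then $K\le\|V\|\le2K$ and $\operatorname{tr}V\le K(1+D/\rho)$.

With $t=1/2$ and $C$ large, the two failure probabilities sum to at most $8(1+D/\rho)e^{-k\rho/18}\le\delta$. Otherwise $-S/2\preceq\hat A-A\preceq S/2$, which gives both claims. ∎

**Lemma 3 (Regret).** *For convex losses $\ell_i$, the iterates of Algorithm 1 satisfy, for every $u\in\mathcal H$,*
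$$\|\theta_i-u\|^2\le\|\theta_{i-1}-u\|^2-2\eta\big(\ell_i(\theta_{i-1})-\ell_i(u)\big)+\eta^2\|\nabla\ell_i(\theta_{i-1})\|^2,\tag{6}$$
$$\sum_i\ell_i(\theta_{i-1})\le\sum_i\ell_i(u)+\frac{\|u\|^2}{2\eta}+\frac\eta2\sum_i\|\nabla\ell_i(\theta_{i-1})\|^2.\tag{7}$$

*Proof.* Expand the square and use convexity to get (6). Summing gives (7). ∎

### C.2 Proof of Lemma 1

(a) Lemma 2 gives $\Sigma\preceq2H+\rho I$ with $\rho=C\log(2m/\delta)/m$. Multiply by $q(H)$ on both sides and use (3).

(b) Put $\varphi_a=\varphi(x_a)$, $\bar H=\frac1m\sum_{a=0}^m\varphi_a^{\otimes2}$ and $H_a=\bar H-\frac1m\varphi_a^{\otimes2}$. Then $z_a=q(H_a)\varphi_a$ and $0\preceq\bar H\preceq2I$. For a polynomial $p$, let $\|p\|_*=\sup_{0\le s\le2}\sqrt s\,|p(s)|$. Every unit vector $v$ satisfies

$$\Big(\frac1m\sum_a\langle v,p(\bar H)\varphi_a\rangle^2\Big)^{1/2}=\|\bar H^{1/2}p(\bar H)v\|\le\|p\|_*.\tag{8}$$

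We will find polynomials $p_j$, not depending on $a$, and scalars $|c_{aj}|\le1$ such that

$$z_a=q(\bar H)\varphi_a+\frac1m\sum_{j=0}^{\tau-1}c_{aj}\,p_j(\bar H)\varphi_a,\qquad\sum_j\|p_j\|_*\le2\sqrt T.\tag{9}$$

Given (9), the triangle inequality in $\mathbb R^{m+1}$, together with (8) and (3), yields
$$\Big(\frac1m\sum_a\langle v,z_a\rangle^2\Big)^{1/2}\le\sqrt{\frac2T}+\frac{2\sqrt T}m.$$
This proves (b), since $(\sqrt2+2)^2<12$.

*Gradient descent.* Telescoping gives
$$(I-\lambda H_a)^\tau-(I-\lambda\bar H)^\tau=\frac\lambda m\sum_{j=0}^{\tau-1}(I-\lambda\bar H)^j\,\varphi_a^{\otimes2}\,(I-\lambda H_a)^{\tau-1-j}.$$
Take $p_j(s)=\lambda(1-\lambda s)^j$ and $c_{aj}=\langle\varphi_a,(I-\lambda H_a)^{\tau-1-j}\varphi_a\rangle$. Since $u(1-u)^{2j}\le1/(j+1)$ on $[0,1]$, we have $\|p_j\|_*\le\sqrt{\lambda/(j+1)}$. These sum to at most $2\sqrt{\lambda\tau}$. The bound for gradient flow follows by letting $\lambda\to0$ with $\lambda\tau$ fixed.

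*Chebyshev steps.* Let $\mathsf T_k,\mathsf U_k$ be the Chebyshev polynomials of the first and second kind. In (5), $\cos2kt=\mathsf T_k(1-s/2)$. Put $P=I-\bar H/2$ and $E=\varphi_a^{\otimes2}/(2m)$, so that $P+E=I-H_a/2$.

The differences $\Delta_k=\mathsf T_k(P+E)-\mathsf T_k(P)$ satisfy $\Delta_0=0$, $\Delta_1=E$ and
$$\Delta_{k+1}=2P\Delta_k-\Delta_{k-1}+2E\,\mathsf T_k(P+E).$$
By induction,
$$\Delta_k=\mathsf U_{k-1}(P)E+2\sum_{i=1}^{k-1}\mathsf U_{k-1-i}(P)\,E\,\mathsf T_i(P+E).$$
Since $\|\mathsf T_i(P+E)\|\le1$, the vector $m\Delta_k\varphi_a$ is a combination of the $\mathsf U_j(P)\varphi_a$, $j<k$, with coefficients in $[-1,1]$. The same holds for $\frac{2m}{2\tau+1}\sum_{k\le\tau}\Delta_k\varphi_a$.

This gives the expansion in (9) with $p_j(s)=\mathsf U_j(1-s/2)=\sin(2(j+1)t)/\sin2t$. Finally, $\sqrt s\,|p_j(s)|\le1/\cos t\le\sqrt2$, so $\sum_j\|p_j\|_*\le\sqrt2\,\tau\le2\sqrt T$. ∎

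### C.3 Proof of Theorem 1

We may assume $B>0$. Let $A_i$ be the average of $z^{\otimes2}$ over the queries of task $i$. Given the data distribution and the support set, its expectation is $q(H)\Sigma q(H)$. By Lemmas 1(a) and 2, the event
$$\mathcal G_i=\{\|A_i\|\le\beta\},\qquad\beta=\min\Big\{1,\frac{C\Lambda}{\min\{n,m,T\}}\Big\},$$
fails with probability at most $1/(Nm)$. This is at most $\beta/N$, because $\beta\ge1/m$.

Let $M_i$ be the average of $(z,-\sqrt\beta\,\tilde y/B)^{\otimes2}$ over the same queries, an operator on $\mathcal H\oplus\mathbb R$. For $v=(\theta,B/\sqrt\beta)$ we have $\langle v,M_iv\rangle=2\ell_i(\theta)$. Also $\operatorname{tr}M_i\le2$, and $\|M_i\|\le2\beta$ on $\mathcal G_i$.

Apply Lemma 2 to $M_i\mathbf 1_{\mathcal G_i}/(2\beta)$ with $D=m$. The complement of $\mathcal G_1$ adds at most $2\beta/N$ to the norm of $\mathbb EM_1$. So with probability at least $1-\delta$,
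$$\mathbb EM_1\preceq\frac2N\sum_iM_i+\frac{C\beta\Lambda}N\,I.$$
Evaluate this at $v$ and use $\beta\|v\|^2=\beta\|\theta\|^2+B^2$. The interpolant has $\widehat{\mathcal L}=0$ and $\|\theta\|^2=\mathcal C_0$. ∎

### C.4 Proof of Theorem 2

**Step I. Second moment of the gradient.** Fix $\theta$ and write $r=\langle\theta,z\rangle-\tilde y$. Let $\mathbb E'$ denote expectation given the data distribution and the support set. The gradient is an average of $n$ conditionally i.i.d. copies of $rz$, with $\|z\|\le1$. By Cauchy–Schwarz,
$$\mathbb E'\|\nabla\ell_1(\theta)\|^2\le\frac1n\mathbb E'r^2+\|\mathbb E'rz\|^2\le\Big(\frac1n+\|q(H)\Sigma q(H)\|\Big)\mathbb E'r^2.$$
The left side is also at most $\mathbb E'r^2$.

Apply Lemma 1(a) with $\delta=(2Nm)^{-14}$. Its failure event contributes at most $2\delta\|\theta\|^2+2\sqrt\delta B^2$ to $\mathbb Er^2$. Hence, with $\beta=C/\nu$ for a large enough $C\ge1$,
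$$\mathbb E\|\nabla\ell_1(\theta)\|^2\le2\beta\mathcal L(\theta)+2\sqrt\delta\,(\|\theta\|^2+B^2).\tag{10}$$
Set $c_0=1/(2C)$. Then $\eta\beta\le1/2$, and $\eta\le m$ because $\nu\le2m$.

**Step II. Size of the iterates.** Let $w_i=\mathbb E\|\theta_i\|^2+B^2$. Task $i$ is independent of $\theta_{i-1}$. Take expectations in (6) with $u=0$, and use (10), $2\mathcal L(0)\le B^2$ and $2\eta^2\sqrt\delta\le1/N$. This gives $w_i\le(1+1/N)w_{i-1}+mB^2$. Therefore $w_i\le6NmB^2$ for $i\le N$.

**Step III. Regret.** Inequality (7) holds for all $u$ on every sample, so we may minimize over $u$ before taking expectations. By (4) and (10),
$$(1-\eta\beta)\,\mathbb E\mathcal L(\hat\theta)\le\frac{\mathbb E\,\mathcal C_{n/\eta}}{2\eta N}+6Nm^2\sqrt\delta\,B^2.$$
The main claim follows from $(1-\eta\beta)^{-1}\le1+2\eta\beta\le2$.

On $\mathfrak P(R,\sigma)$, substitute $\theta^*$ in (4). The first term of the theorem is then at most
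$$\mathcal L(\theta^*)+2\eta\beta\sigma^2+\frac{R^2}{\eta N}\le\mathcal L(\theta^*)+\frac{2\beta R^2}N+2\sigma R\sqrt{\frac{2\beta}N},\tag{11}$$
where we chose $\eta=\min\{1/(2\beta),\ R/(\sigma\sqrt{2\beta N})\}$. ∎

### C.5 Proof of Theorem 3

The $m+1$ pooled samples are exchangeable, so $\mathbb E\bar\ell_i=\mathcal L$. By Lemma 1(b), $\bar\ell_i$ is a nonnegative quadratic whose Hessian has norm at most $\beta=12/T$. Hence $\|\nabla\bar\ell_i\|^2\le2\beta\bar\ell_i$ everywhere.

Taking expectations in (7) with $u=\theta^*$ gives
$$(1-\eta\beta)\,\mathbb E\mathcal L(\hat\theta)\le\mathcal L(\theta^*)+\frac{R^2}{2\eta N}.$$
The calculation in (11) proves the first claim, since $2\sqrt{24}<10$. For the second, $\mathcal L$ is a quadratic with Hessian norm at most $\beta$ and minimizer $\theta^*$. ∎

## D Proofs of the Lower Bounds

For an input $e$, let $h_e$ be $\varphi(e)/\gamma$ with its degree-zero coordinate set to zero. Then
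$$f_{h_e}(x)=\frac{\Theta(e,x)-a_0}\gamma.$$
For orthonormal inputs the vectors $h_e$ are orthogonal, with squared norm $1/\gamma$. So any label vector $v$ on such inputs is realized by
$$\theta_v=\sum_ev_eh_e,\qquad\|\theta_v\|^2=\|v\|^2/\gamma.\tag{12}$$

Below, $\omega$ is a vector of independent uniform signs that indexes the task distribution. A lower bound on the average over $\omega$ implies the same bound for some fixed $\omega$.

### D.1 Proof of Proposition 1

Take orthonormal vectors $e_{ja}$ for $j\le2N$ and $a\le2m$, and a plane orthogonal to all of them. A task picks $j$ uniformly. Each of its samples picks $a$ uniformly and a uniform unit vector $u$ in the plane. The input is $x=(e_{ja}+u)/\sqrt2$ and the label is $\omega_{ja}$.

**Complexity.** Let $\gamma'=\sum_{k\ge1}a_k2^{-k/2}>0$. The vector $(\gamma/\gamma')\theta_\omega$ realizes all labels, so $\mathcal C_0\le4Nm\gamma/\gamma'^2$.

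**Rank.** Almost surely, the inner products between different samples lie in $[-1/2,1)$. High entrywise powers of their Gram matrix tend to the identity. Since infinitely many $a_k$ are positive, the features of all samples are linearly independent. Each $z$ is its own query feature minus a combination of support features, so the vectors $z$ are linearly independent too.

**Loss.** The index $j$ of a test task is absent from training with probability at least $1/2$. Independently, the index $a$ of a query is absent from its support set with probability at least $1/2$. When both happen, the label is independent of everything the learner has seen.

Clip predictions to $[-1,1]$, which can only reduce the loss. The clipped population loss lies in $[0,2]$, and for some $\omega$ its expectation is at least $1/8$. So it is at least $1/16$ with probability at least $1/32$. ∎

### D.2 Proof of Theorem 4

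**Step I. Construction.** Let $b=4\lceil\nu_*\rceil$, so that $4\nu_*\le b\le8\nu_*$. Split $d=Jb$ orthonormal inputs into $J$ groups of size $b$, with $J$ chosen below. Put $\epsilon^2=\gamma R^2/d$ and $\bar y=\epsilon\omega\in\mathbb R^d$.

A task picks a group $j$ uniformly and a label vector $y=\bar y_j+\xi\in\mathbb R^b$, where $\xi\sim\mathcal N(0,2\gamma\sigma^2I)$. Its inputs are uniform on the group and are labelled by $y$. Let $\theta^*=\theta_{\bar y}$. By (12), $\|\theta^*\|=R$.

**Step II. Effect of adaptation.** Fix a group. Let $V$ be the span of its $b$ features, and let $\mathsf E:\mathcal H\to\mathbb R^b$ evaluate the net on its inputs. The map $\mathsf E$ is invertible on $V$ and vanishes on $V^\perp$. Both subspaces are preserved by $q(H)$, so there is a matrix $Q$ with $Q\mathsf E=\mathsf E\,q(H)$. It depends only on the support inputs.

Since $\zeta=H\theta_y$, the errors on the group after adaptation are
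$$\mathsf E\,q(H)(\theta-\theta_y)=Q(\mathsf E\theta-y).$$

By symmetry, $\mathbb EQ$ commutes with all permutation matrices. Hence $\mathbb EQ=\alpha\Pi+\alpha'(I-\Pi)$, where $\Pi$ is the orthogonal projection onto vectors with zero sum. This matrix is similar to the restriction of the contraction $\mathbb Eq(H)$ to $V$, so $\alpha'\le1$.

The operator $H$ has trace one and rank at most $m$. By (3),
$$\operatorname{tr}(I-Q)=\operatorname{tr}(I-q(H))\le\min\{T,2m\}\le b/2.$$
Thus $(b-1)\alpha\ge b/2-1$, and $\alpha\ge1/3$ because $b\ge4$.

Let $f_j$ list the values of $f_\theta$ on group $j$. The noise $\xi$ is centered and independent of $Q$. Jensen's inequality gives
$$\mathcal L(\theta)-\mathcal L(\theta^*)=\frac1{2d}\sum_j\mathbb E\|Q(f_j-\bar y_j)\|^2\ge\frac1{18d}\sum_j\|\Pi(f_j-\bar y_j)\|^2.\tag{13}$$
In particular $\theta^*$ is a minimizer.

The columns of $Q$ are $\mathsf E\,q(H)h_e$, and the vectors $\sqrt\gamma\,h_e$ are orthonormal. So $\|Q\|_F^2\le\|\mathsf E\|_F^2/\gamma=b/\gamma$. It follows that
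$$\mathcal L(\theta^*)=\frac{\gamma\sigma^2}b\,\mathbb E\|Q\|_F^2\le\sigma^2.$$
The distribution therefore lies in $\mathfrak P(R,\sigma)$, and it is $R$-realizable when $\sigma=0$.

**Step III. Part (a).** Reveal to the learner the group and the whole label vector of every training task. This can only help it. Let $N_j$ count the training tasks from group $j$.

The signs remain independent under the posterior. If $N_j\epsilon^2\le2\gamma\sigma^2$, each sign of group $j$ is either unobserved or observed in Gaussian noise at signal-to-noise ratio at most one. Its Bayes error is then at least $\Pr[\mathcal N(0,1)>1]>0.15$. A sign that equals $1$ with probability $p$ has variance $4p(1-p)\ge2\min\{p,1-p\}$, so its expected posterior variance is at least $0.3$.

The diagonal entries of $\Pi$ are at least $3/4$. If the condition on $N_j$ holds with probability at least $1/2$, then (13) gives
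$$\mathbb E\mathcal L(\hat\theta)-\mathcal L(\theta^*)\ge\frac1{18}\cdot\frac34\cdot\frac12\cdot0.3\,\epsilon^2=\frac{\gamma R^2}{160\,Jb}.$$

Two choices of $J$ ensure this.

- For $J=2N$, we have $N_j=0$ with probability at least $1/2$. The bound is at least $c\gamma R^2/(N\nu_*)$.
- For $\sigma>0$ and $J=\lceil(R/\sigma)\sqrt{N/b}\,\rceil$, Markov's inequality gives $N_j\le2N/J$ with probability at least $1/2$, which implies the condition. The bound is at least $c\gamma\min\{R^2/\nu_*,\ \sigma R/\sqrt{N\nu_*}\}$.

The larger of the two bounds is at least $c\gamma\,\mathfrak r(\nu_*)/2$.

**Step IV. Part (b).** Take $\sigma=0$ and $J=\lceil2Nn/b\rceil$. Since $b\le8Nn$, we have $2Nn\le d\le10Nn$.

For a kernel learner, $(\Pi f_j)_j$ lies in a subspace of dimension at most $Nn$. This subspace depends only on the training inputs, which are independent of $\omega$. The covariance of $(\Pi\bar y_j)_j$ is $\epsilon^2$ times a projection of rank at least $3d/4$. Its expected squared distance from the subspace is therefore at least $\epsilon^2(3d/4-Nn)\ge\epsilon^2d/4$. By (13),
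$$\mathbb E\mathcal L(\hat\theta)\ge\frac{\epsilon^2}{72}\ge\frac{\gamma R^2}{720\,Nn}.$$

**Step V. Part (c).** Use a single data distribution on two orthonormal inputs. Input $e_0$ has label $0$. Input $e_1$ has label $\sqrt\gamma R$ and probability $p$, where $(1-p)^m=1/(4N)$. This is $R$-realizable by (12). The assumption on $m$ gives $\log(4N)/(2m)\le p\le1/2$.

A support set misses one of the two inputs with probability at most $1/(2N)$. So with probability at least $1/2$, every training support set contains both. For $T=\infty$, $q(H)$ is the projection onto $\ker H$. All training vectors $z$ then vanish, and a kernel learner outputs $0$.

From $\theta=0$, a test task whose support set misses $e_1$ predicts zero. Therefore
$$\mathbb E\mathcal L(\hat\theta)\ge\frac12\cdot\frac1{4N}\cdot p\cdot\frac{\gamma R^2}2\ge\frac{\gamma R^2\log(4N)}{32\,Nm}.\qquad∎$$

### D.3 Proof of Theorem 5

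**Upper bound.** Use $\tau'=\min\{\tau,\lfloor\sqrt m\rfloor\}$ Chebyshev steps. Then $\min\{m,\tau^2\}/4\le T\le m$, and Theorem 3 applies with $\sigma=0$.

**Lower bound.** Take orthonormal inputs $e_0,\dots,e_{2N}$. Give $e_0$ the label $0$ and $e_j$ the label $\epsilon\omega_j$ for $j\ge1$, where $\epsilon^2=\gamma R^2/(2N)$. These labels are $R$-realizable by (12). A task picks $j\ge1$ uniformly and, independently, a number $p\in[0,1]$ from a law specified below. It puts mass $p$ on $e_j$ and mass $1-p$ on $e_0$.

With probability at least $1/2$, the index $j$ of the test task is absent from training. Condition on such a $j$ and on the learned inner loop. The sign $\omega_j$ is still uniform.

Let $\hat p$ be the frequency of $e_j$ in the support set. Then $H$ is affine in $\hat p$, and $\zeta=\hat p\,\epsilon\omega_j\varphi(e_j)$. By induction over the steps, the prediction at $e_j$ is
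$$g_0(\hat p)+\epsilon\omega_j\,g_1(\hat p),$$
where $g_0,g_1$ are polynomials of degree at most $\tau$ that do not depend on $\omega_j$, and $g_1(0)=0$. Averaging over $\omega_j$, the conditional loss is at least
$$\frac{\epsilon^2}2\,\mathbb E\big[p\,(1-g_1(\hat p))^2\big].\tag{14}$$

First let $p=1/(2m)$. Then $\hat p=0$ with probability at least $1/2$, so (14) is at least $\epsilon^2/(8m)$. The expected loss is at least $\gamma R^2/(32Nm)$.

For the second law, define $r(p)=\mathbb E[1-g_1(\hat p)\mid p]$. The $i$-th moment of $\hat p$ is a polynomial in $p$ of degree at most $i$. Hence $r$ has degree at most $\tau$, and $r(0)=1$. The function $S(t)=\sin t\cdot r(\sin^2t)$ is thus a trigonometric polynomial of degree at most $k=2\tau+1$ with $S'(0)=1$.

M. Riesz's interpolation formula (Zygmund, 1959) states that every trigonometric polynomial of degree at most $k$ satisfies
$$S'(0)=k\sum_{i=1}^{2k}(-1)^{i+1}w_iS(t_i),\qquad t_i=\frac{(2i-1)\pi}{2k},\qquad w_i=\frac1{4k^2\sin^2(t_i/2)},$$
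and that $\sum_iw_i=1$.

Let $p=\sin^2t_i$ with probability $w_i$. This law does not depend on the learner. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\big[p\,(1-g_1(\hat p))^2\big]\ge\sum_iw_iS(t_i)^2\ge\frac1{k^2}\ge\frac1{9\tau^2}.$$
By (14), the expected loss is at least $\gamma R^2/(72N\tau^2)$. Taking the better of the two laws completes the proof. ∎
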